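# Gaussian Bounds for Resampling from First-order Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a statistic of $m$ i.i.d. observations change by at most $B$ when one observation is replaced. We show that the range of its values on $N$ random halves of a sample of size $2m$, widened by $O(B\ln(N/\delta))$, covers the median of its sampling distribution with probability at least $1-2/(N+1)-\delta$. Up to $\delta$, this is the limiting coverage for the sample mean, although neither smoothness nor approximate normality is assumed. Confidence bounds for every quantile are obtained from $(1+\epsilon)m$ observations, with constants depending on $\epsilon$. The proofs rest on a version of Borell's noise stability inequality for functions with bounded differences on arbitrary product spaces.

**Keywords:** stability, resampling, confidence intervals, Bernstein inequality, noise stability

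## 1. Introduction and Main Results

The subject of this paper is the sampling distribution

$$F(t)=\Pr\{f(X_1,\dots,X_m)\le t\}$$

of a measurable function $f:\mathcal X^m\to\mathbb R$, where the $X_i$ are independent with an unknown common law $\mu$. We ask what can be inferred about $F$ from a single sample whose size is not much larger than $m$. The guiding example is a real function of the regularized learner

$$g(\mathbf x)=\arg\min_{w\in H}\frac1m\sum_{i=1}^m\ell(\langle x_i,w\rangle)+\lambda\|w\|^2. \tag{1}$$

Here the $x_i$ lie in the unit ball of a Hilbert space $H$, $0<\lambda<1$, and $\ell$ is convex and non-negative with $\ell(0)=1$.

Call $f$ *$B$-stable* if replacing one argument changes its value by at most $B$. For a 1-Lipschitz loss, such as the hinge loss, one replacement moves $g$ by at most $1/(\lambda m)$ (Bousquet and Elisseeff (2002)). A prediction, or the average loss on a fixed test set, is then $1/(\lambda m)$-stable. The bounded difference inequality confines a $B$-stable function to an interval of length $O(B\sqrt{m\ln(1/\delta)})$, regardless of its actual spread. For the generalization error $\Delta$, the true minus the empirical risk of $g$, Maurer (2017) obtained a bound which adapts to $\mu$.

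**Theorem 1 (Maurer)** *For $\ell\in C^3$ there are $\alpha_1,\alpha_2$, determined by $\ell$ and $\lambda$, such that for $\delta\in(0,1/e)$*

$$\Pr\Big\{\Delta>\sqrt{2\operatorname{Var}(\Delta)\ln(1/\delta)}+\frac{\alpha_1+\alpha_2\ln(1/\delta)}{m}\Big\}\le\delta .$$

The bound consists of a Gaussian term at the true scale and a remainder of order $\ln(1/\delta)/m$. Its proof needs mixed second differences of order $m^{-2}$. This excludes the hinge loss and puts a factor $\lambda^{-4}$ into $\alpha_2$, and Maurer asks for improvements in both respects. For $\Delta$ itself, strong moment bounds have since been derived from first-order stability (Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026)).

For a general stable statistic, however, no bound of this form is possible. Take the hinge loss in (1), with $H=\mathbb R$, $\lambda=1/4$ and $x_i=\pm1$. Then $g$ is twice the sample mean, clipped to $[-1,1]$. If $EX_1=1/2+c\sqrt{3/(4m)}$, then $\sqrt{m/3}\,(1-g)$ converges in law and in moments to $(Z-c)_+$. Throughout, $Z$ is standard normal with distribution function $\Phi$ and density $\varphi$. For large $c$ this limit has variance of order $\Phi(-c)/c^2$, and it exceeds $1/c$ with probability of order $\Phi(-c)$. So the variance gives nothing beyond Chebyshev's inequality. The bootstrap is also inconsistent in examples of this kind (Andrews (2000)).

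We show that a Gaussian bound nevertheless holds for all stable statistics, once the variance is replaced by resampling. Suppose that $n>m$ observations are given. A *subsample value* is $f(X_{\pi(1)},\dots,X_{\pi(m)})$, where $\pi$ is a uniformly random permutation of $\{1,\dots,n\}$. Let $f_{(1)}\le\dots\le f_{(N)}$ be the ordered subsample values for $N$ independent permutations.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $f$ be $B$-stable, $n=2m$, $N\ge2$, $\delta\in(0,1/2]$ and $r=CB\ln(N/\delta)$. Then for every $\mu$ and every median $\theta$ of $F$*

$$\Pr\{f_{(1)}-r\le\theta\le f_{(N)}+r\}\ \ge\ 1-\frac{2}{N+1}-\delta .$$

*More generally, for $1\le l\le N/2$ the interval $[f_{(l)}-r,\ f_{(N+1-l)}+r]$ misses $\theta$ with probability at most $2(2l-1)/(N+1)+\delta$.*

The result has several limitations.

1. The target is the median of $F$. It is a population parameter only if the statistic is median-unbiased at sample size $m$. Other quantiles, the expectation and larger ratios $m/n$ are treated below.

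2. The interval is computable only if $f$ can be evaluated. This covers predictions and errors on held-out data, but not $\Delta$. We do not prove Theorem 1 for the hinge loss.

3. The constant $C$ produced by the proof is large. Corollary 4 (ii) gives conditions under which $r$ can be dropped asymptotically.

4. For large $l$ the bound is almost twice the nominal error of the percentile interval. We do not know how much of this factor is necessary.

On the other hand, the term $2/(N+1)$ cannot be improved. By the central limit theorem it is the limiting error probability when $f$ is the mean of bounded, non-constant variables. In this sense the sample mean is the least favourable of all stable statistics. Thirty-nine half-samples give coverage $0.95-\delta$ for each of them, at every sample size.

The interval also adapts to $\mu$. Each subsample value has law $F$, and $(f_{(N)}-f_{(1)})^2\le 2\sum_l(f_{(l)}-Ef)^2$. The expected length is therefore at most $\sqrt{2N\operatorname{Var}(f)}+2r$. For predictions of the support vector machine, $r=C\ln(N/\delta)/(\lambda m)$, which vanishes whenever $\lambda m\to\infty$.

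Theorem 2 follows from a comparison which holds for other ratios $m/n$ and under much weaker stability. Let $\hat F$ be the distribution function of a subsample value, conditional on the data. Write $q=m/n=j/k$ in lowest terms, and define

$$V_p=\Phi\Big(\frac{\Phi^{-1}(p)+\sqrt q\,Z}{\sqrt{1-q}}\Big),\qquad V_0=0,\quad V_1=1 .$$

For the sample mean, $V_p$ is the limit in law of $\hat F(t)$ when $F(t)\to p$. To express weak stability, let $f^{\setminus l}$ be any measurable function which does not depend on the $l$-th argument, for example the statistic computed without that observation. Put

$$D=\max_{l\le m}\big|f-f^{\setminus l}\big|(X_1,\dots,X_m).$$

**Theorem 3** *Let $\Psi:[0,1]\to\mathbb R$ be convex, non-increasing and $\Lambda$-Lipschitz. The inequality*

$$E\,\Psi\big(\hat F(t+r)\big)\le E\,\Psi\big(V_{F(t)}\big)+\Lambda\eta \tag{2}$$

*holds for all $t\in\mathbb R$ in each of the following cases.*

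*(i) $f$ is $B$-stable, $\eta\in(0,1/2]$ and $r=Ck(1-q)^{-2}B\ln(1/\eta)$, where $C$ is absolute.*

*(ii) $f$ and $r>0$ are arbitrary and $\eta=C_q\,(E\min\{1,D/r\})^{1/3}$, where $C_q$ depends only on $q$.*

Write $F^{-1}(p)=\inf\{t:F(t)\ge p\}$, and likewise for $\hat F$.

**Corollary 4** *(i) Let $f$ be $B$-stable, $p,\alpha\in(0,1)$ and $\gamma=E[V_p\mid Z\le\Phi^{-1}(\alpha)]$. With probability at least $1-\alpha$,*

$$F^{-1}(p)\ \ge\ \hat F^{-1}(\gamma/2)-\frac{Ck}{(1-q)^2}\,B\ln\frac{2}{\alpha\gamma}.$$

*(ii) Consider a sequence of statistics and distributions with $n=2m\to\infty$ and medians $\theta_m$. Suppose that for some $r_m>0$ we have $D/r_m\to0$ in probability and $\Pr\{|f-\theta_m|\le r_m\}\to0$. Then for fixed $N$*

$$\liminf_{m\to\infty}\ \Pr\{f_{(1)}\le\theta_m\le f_{(N)}\}\ge1-\frac2{N+1}.$$

Upper bounds on quantiles follow by passing to $-f$. With $q=1-1/k$, part (i) uses only a fraction $1/(k-1)$ more data than the statistic itself, and the constant in the remainder is $Ck^3$. The price is computational, because for $k$ large $\gamma$ can be very small and many refits are then needed to locate $\hat F^{-1}(\gamma/2)$.

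For the sample mean this generality costs nothing in the limit. Let $p=1/2$, $z=-\Phi^{-1}(\alpha)>0$ and $a=\sqrt{q/(1-q)}$. For the mean of bounded variables with variance $\sigma^2$, the bound in (i) is $\bar X_n+\sigma\Phi^{-1}(\gamma/2)/(a\sqrt n)+o_P(n^{-1/2})$. For every $z'>z$ we have $c\,\Phi(-az')\le\gamma\le\Phi(-az)$, with $c>0$ independent of $q$. Hence $\Phi^{-1}(\gamma/2)/a\to-z$ as $q\to1$, which recovers the classical bound $\bar X_n-z\sigma/\sqrt n$.

Part (ii) applies whenever $(f-\theta_m)/\sigma_m$ has a continuous limit law for some scale $\sigma_m$, and $D=o_P(\sigma_m)$. The limit may be any continuous law, and neither it nor $\sigma_m$ has to be known.

The next proposition shows that some stability is necessary, and that no method can improve the order $B\ln(1/\alpha)$ of the remainder.

**Proposition 5** *Let $\hat\theta$ be a real-valued, possibly randomized function of $n$ observations, with $\Pr\{\hat\theta\ge F^{-1}(1/2)\}\ge1-\alpha$ for every $\mu$.*

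*(i) Let $\mathcal X=\{0,1\}$, $f=B\sum_ix_i$ and $e^{-n}\le2\alpha<1$. If $\mu$ is the point mass at $0$, so that $f=0$ almost surely, then $\hat\theta\ge B\big(\frac q2\ln\frac1{2\alpha}-1\big)$ with probability at least $1/2$.*

*(ii) If $\mathcal X=[0,\infty)$ and $f=\max_ix_i$, then $n\ge m\log_2(1/\alpha)$.*

Stability thus lowers the required sample size from $m\log_2(1/\alpha)$ to $(1+\epsilon)m$.

The main technical result is an inequality on product spaces. We say that a pair $(S,Y)$ of random elements is *$\rho$-correlated* if every bounded measurable function of $S$ has correlation at most $\rho$ with every bounded measurable function of $Y$. For jointly normal standard variables $Z_1,Z_2$ with correlation $\rho$, let

$$\Gamma(u,v)=\Pr\{Z_1\le\Phi^{-1}(u),\ Z_2\le\Phi^{-1}(v)\}.$$

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $0<\rho<1$, and let $(S_1,Y_1),\dots,(S_\nu,Y_\nu)$ be independent $\rho$-correlated pairs in arbitrary measurable spaces. Let $f$ be a $B$-stable function of $\mathbf Y=(Y_i)$, and let $\psi$ be any measurable $[0,1]$-valued function of $\mathbf S=(S_i)$. Then for $t\in\mathbb R$ and $\eta\in(0,1/2]$*

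$$E\big[1\{f>t+r\}\,\psi\big]\le\Gamma\big(\Pr\{f>t\},E\psi\big)+\eta, \tag{3}$$

*where $r=CB\ln(1/\eta)/(\rho^2(1-\rho^2)^2)$.*

For Gaussian pairs, (3) holds with $r=\eta=0$ and without stability. This is the theorem of Borell (1985). Theorem 6 extends it to every product space, with a shift that does not depend on the dimension and an error that is exponentially small in $r/B$.

For the expectation there is a simpler companion result with explicit constants. When $f$ is a hold-out or cross-validation error, it bounds the expected risk of the algorithm.

**Theorem 7** *Let $f$ be $B$-stable, $q\ge1/2$, $\alpha\in(0,1)$, and fix $s>0$ with $5jsB<1-q$. With probability at least $1-\alpha$,*

$$Ef\le\frac1s\ln\int e^{st}\,d\hat F(t)+\frac{q\ln(1/\alpha)}{s\,(1-q-5jsB)} .$$

For the sample mean and the best $s$, the right-hand side is asymptotically $\bar X_n+\sqrt{2\sigma^2\ln(1/\alpha)/n}$, as in Bernstein's inequality.

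Intervals spanned by random subsample values go back to Hartigan (1969), who proved their exactness for means of symmetrically distributed data. The subsampling theory of Politis and Romano (1994) assumes $m/n\to0$ and a limit law, and its guarantees need not be uniform in $\mu$ (Andrews and Guggenberger (2010)). Closest to Theorem 2 is the HulC of Kuchibhotla et al. (2024), which takes the range of the statistic over about $\log_2(2/\alpha)$ disjoint batches. It needs no stability, but it confines the statistic to a small fraction of the data. Luo and Barber (2024) prove related limits on assumption-free evaluation of algorithms, and Proposition 5 uses the contamination argument of Bahadur and Savage (1956).

Under higher-order assumptions, Maurer and Pontil (2018) give empirical Bernstein bounds, and Austern and Syrgkanis (2020) study the bootstrap beyond asymptotic normality. Xu et al. (2022) treat unbiased variance estimation for $m\le n/2$. Failures of resampling in high-dimensional regression are analysed by El Karoui and Purdom (2018) and Clarté et al. (2024). We are not aware of an earlier finite-sample bound with the exact Gaussian level which uses overlapping subsamples and assumes only bounded differences. The factor two for $l>1$ arises as in Meng (1994).

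Borell's theorem was transferred to functions of low influence on finite product spaces by Mossel et al. (2010) and Mossel (2010), and to several correlated copies by Isaksson and Mossel (2012). Their error terms depend on the smallest atom of the underlying distribution, so they are not distribution-free. On the discrete cube, Eldan et al. (2023) obtain errors polynomial in the influences.

Our proof follows $\Gamma$ along two martingales. This idea is due to Mossel and Neeman (2015) and, in discrete time, to De et al. (2016), whose argument leaves a sum of third moments as the error. The new step is to cancel this error as it arises, by moving the threshold $t$ in a predictable way. The proof of Theorem 7 adapts the tensorization of reverse hypercontractivity (Borell (1982), Mossel et al. (2013)).

Section 2 contains the proofs, apart from one calculation which is carried out in Appendix A. Appendix B lists the notation.

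## 2. Proofs

Put $\bar\rho=\sqrt{1-\rho^2}$ and $I(u)=\varphi(\Phi^{-1}(u))$, with $I(0)=I(1)=0$. For $u,v\in(0,1)$ we now write

$$x=\Phi^{-1}(u),\qquad y=\Phi^{-1}(v),\qquad\omega=1+|x|+|y| .$$

The function $I$ is concave. The function $\Gamma$ is non-decreasing, concave and 1-Lipschitz in each argument, and $\Gamma(u,v)\ge uv$. We denote its partial derivative in $u$ by $\Gamma_u$. These facts and the following proposition are verified in Appendix A.

**Proposition 8** *There are absolute constants $c_0,C_0>0$ with the following property. Let $u,v\in(0,1)$ and $0<\beta\le c_0\rho^2\bar\rho^2/\omega$, and let $(S,Y)$ be $\rho$-correlated. Let $\xi$ be a function of $Y$ with $|\xi|\le\beta I(u)$. Let $\zeta$ be a function of $S$ with $E\zeta=0$ and $v+\zeta\in[0,1]$. Define $A_1,A_2\ge0$ by*

$$A_1^2=\frac{\operatorname{Var}(\xi)}{I(u)^2},\qquad A_2^2=E\min\Big\{\frac{\zeta^2}{I(v)^2},\frac{16\beta^2}{\rho^2}\Big\}.$$

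*Then $u+\xi\in(0,1)$, and the following hold.*

*(i)*
$$E\,\Gamma(u+\xi,v+\zeta)\le\Gamma(u,v)+\Gamma_u(u,v)\Big(E\xi+\frac{|E\xi|}2+\frac{C_0\beta I(u)}{\rho\bar\rho^4}\,\omega^2\min\{A_1,A_2\}^2\Big).$$

*(ii) $E\sqrt{I(v+\zeta)}\le\sqrt{I(v)}\,e^{-(1+y^2)A_2^2/50}$. If $E\xi=0$, then also $E\sqrt{I(u+\xi)}\le\sqrt{I(u)}\,e^{-(1+x^2)A_1^2/50}$.*

Part (i) shows that a small negative drift in the first argument makes $\Gamma$ a supermartingale. Part (ii) will bound the total drift that is needed.

**Proof of Theorem 6.** We may assume $B>0$. It suffices to prove (3) with error $5\eta$, because replacing $\eta$ by $\eta/5$ only changes $C$. Let $c>0$ be a small absolute constant, and set

$$R=\sqrt{2\ln(1/\eta)},\qquad b=\frac{c\rho^2\bar\rho^4}{R},\qquad\kappa=\frac{36C_0b}{\rho\bar\rho^4},\qquad r=\frac{4RB}{b}.$$

Then $R\ge1$, $\Phi(-R)\le\eta$, and $r$ has the required form. We take $c$ so small that $e^{8Rb}\le2$ and $R\kappa\le1/800$. Two more conditions on $c$ appear below.

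*Smoothing.* Let $h$ be $b(f-t)/B-2R$, clipped to $[-2R,2R]$. Then $h$ is $b$-stable, $h=-2R$ on $\{f\le t\}$, and $h=2R$ on $\{f>t+r\}$. Let $\tilde\psi$ be $\psi$ clipped to $[\Phi(-R),\Phi(R)]$, so that $|\tilde\psi-\psi|\le\eta$. Write $E_i$ for the expectation conditional on the first $i$ pairs, and define

$$M_i(s)=E_i\,\Phi(h+s),\qquad v_i=E_i\,\tilde\psi .$$

By independence, $M_i$ depends only on $Y_1,\dots,Y_i$, and $v_i$ only on $S_1,\dots,S_i$. Concavity of $I$ gives

$$0<M_i'(s)=E_i\,\varphi(h+s)\le I(M_i(s)). \tag{4}$$

In particular, $s\mapsto\Phi^{-1}(M_i(s))$ is 1-Lipschitz.

Let $h^*$ be $h$ with $Y_i$ replaced by an independent copy. Let $s\in[-R,0]$ and $s'\in[s-b,s]$. At two points of $[-4R,4R]$ within distance $2b$, the values of $\varphi$ differ by a factor of at most $e^{8Rb}\le2$. Therefore

$$|\Phi(h+s)-\Phi(h^*+s)|\le2b\,\varphi(h^*+s),\qquad\varphi(h+s')\ge\varphi(h^*+s)/2 .$$

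Applying $E_i$ yields

$$|M_i(s)-M_{i-1}(s)|\le2bM'_{i-1}(s),\qquad M_i'(s')\ge M'_{i-1}(s)/2. \tag{5}$$

*The moving threshold.* We construct $0=s_0\ge s_1\ge\cdots$, where $s_i$ is determined by the first $i-1$ pairs, and put $u_i=M_i(s_i)$. The construction stops at $T$, the first $i$ with $s_i\le-R$, or $T=\nu$ if there is no such $i$.

Suppose $i\le T$ and condition on the first $i-1$ pairs. Set

$$u=u_{i-1},\quad v=v_{i-1},\quad L=M'_{i-1}(s_{i-1}),\quad\xi=M_i(s_{i-1})-u,\quad\zeta=v_i-v,\quad\beta=\frac{3bL}{I(u)} .$$

Then $\xi$ is a centered function of $Y_i$, and $\zeta$ is a centered function of $S_i$. By (5), $|\xi|\le2bL$, and by (4), $\beta\le3b$. Since $|x|\le3R$ and $|y|\le R$, we have $\beta\omega\le15c\rho^2\bar\rho^4$. So Proposition 8 applies if $15c\le c_0$. With $A_1,A_2$ as defined there, let

$$\Theta_i=(1+x^2)A_1^2+(1+y^2)A_2^2,\qquad s_i=s_{i-1}-\kappa\Theta_i .$$

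We have $\Theta_i\le42R^2\beta^2/\rho^2\le378c^2\rho^2\bar\rho^8$, so $\kappa\Theta_i\le b$ if $c$ is small. The second inequality in (5) then gives

$$u_i\le u+\xi^-,\qquad\text{where }\xi^-=\xi-\kappa\Theta_iL/2 .$$

The variable $\xi^-$ has the same variance as $\xi$, and $|\xi^-|\le3bL=\beta I(u)$. Also $\omega^2\min\{A_1,A_2\}^2\le3\Theta_i$. By monotonicity of $\Gamma$ and Proposition 8 (i), applied to $\xi^-$,

$$E_{i-1}\Gamma(u_i,v_i)\le\Gamma(u,v)+\Gamma_u(u,v)\,L\Theta_i\Big(-\frac\kappa4+\frac{9C_0b}{\rho\bar\rho^4}\Big)=\Gamma(u,v).$$

Summing up to time $T$ we obtain

$$E\,\Gamma(u_T,v_T)\le\Gamma(u_0,v_0)\le\Gamma(\Pr\{f>t\},E\psi)+2\eta. \tag{6}$$

*The total movement.* Let $W_i=(I(u_i)I(v_i))^{1/4}$. By (4), the numbers $\Phi^{-1}(u_i)$ and $\Phi^{-1}(u+\xi)$ differ by at most $\kappa\Theta_i$. Both lie in $[-4R,4R]$, so $I(u_i)\le I(u+\xi)e^{4R\kappa\Theta_i}$. The Cauchy–Schwarz inequality and Proposition 8 (ii) give

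$$E_{i-1}W_i\le W_{i-1}\exp\Big(R\kappa\Theta_i-\frac{\Theta_i}{100}\Big)\le W_{i-1}e^{-\Theta_i/200}.$$

Since $\Theta_i$ is determined by the first $i-1$ pairs, $W_i\exp(-s_i/(200\kappa))$ is a supermartingale up to time $T$. Moreover,

$$W_0/W_T\le\big(\varphi(0)^2/(\varphi(4R)\varphi(R))\big)^{1/4}\le e^{3R^2}.$$

Markov's inequality and $R\kappa\le1/800$ now give

$$\Pr\{s_T\le-R\}\le\exp\Big(3R^2-\frac{R}{200\kappa}\Big)\le e^{-R^2}\le\eta .$$

*Conclusion.* If $s_T>-R$, then $T=\nu$ and $v_T=\tilde\psi$. If in addition $f>t+r$, then $u_T=\Phi(2R+s_T)\ge1-\eta$, and hence $\Gamma(u_T,v_T)\ge\psi-2\eta$. Thus $E[1\{f>t+r\}\psi]\le E\,\Gamma(u_T,v_T)+3\eta$, and (6) completes the proof. ■

**Proof of Theorem 3.** Since $j/k$ is in lowest terms, $k$ divides $n$. Split the sample into $\nu=n/k$ consecutive blocks $S_1,\dots,S_\nu$ of size $k$. Let $Y_i$ be a uniformly random ordered selection of $j$ entries of $S_i$, made without replacement and independently for each block. The pairs $(S_i,Y_i)$ are independent, and $\mathbf Y$ has law $\mu^m$.

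For bounded $a$, the variable $E[a(Y_i)\mid S_i]$ is a U-statistic of order $j$ in $k$ observations. Its variance is at most $(j/k)\operatorname{Var}a(Y_i)$ (Hoeffding (1948)). Hence the pairs are $\rho$-correlated with $\rho=\sqrt q$.

Let $\hat F_0(t)=\Pr\{f(\mathbf Y)\le t\mid\mathbf S\}$. The function $\hat F$ is the average of $\hat F_0$ over all reorderings of the sample. By Jensen's inequality and exchangeability, it suffices to prove (2) for $\hat F_0$.

We first show that (2) follows if (3) holds for all $\psi$. Fix $z\in[0,1]$ and take $\psi=1\{\hat F_0(t+r)<z\}$ and $v=E\psi$. Conditioning on $Z_2$ in the definition of $\Gamma$ shows that $\Gamma(1-p,v)=E[(1-V_p)1\{Z\le\Phi^{-1}(v)\}]$. Therefore

$$\begin{aligned}E\big(z-\hat F_0(t+r)\big)_+&=E[1\{f>t+r\}\psi]-(1-z)v\\&\le E\big[(z-V_{F(t)})1\{Z\le\Phi^{-1}(v)\}\big]+\eta\ \le\ E(z-V_{F(t)})_++\eta .\end{aligned}$$

The function $\Psi-\Psi(1)$ is an integral of the functions $(z-\cdot)_+$ against a positive measure of mass at most $\Lambda$. Integration gives (2).

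In case (i), $f$ is $jB$-stable as a function of the blocks, and $j/\rho^2=k$. So Theorem 6 supplies (3).

In case (ii), let $\tau$ be any positive upper bound on $E\min\{1,D/r\}$. We prove (3) with error $C_q\tau^{1/3}$, where $C_q$ may change from line to line. We may assume that $\tau$ is below a constant depending on $q$, since the claim is trivial otherwise.

Let $\chi$ and $\tilde\psi$ be $(f-t)/r$ and $\psi$, both clipped to $[\tau,1-\tau]$. Then

$$1\{f>t+r\}-\tau\le\chi\le1\{f>t\}+\tau .$$

Put $u_i=E_i\chi$, $v_i=E_i\tilde\psi$, $\xi_i=u_i-u_{i-1}$ and $\xi_*=\max_i|\xi_i|$.

To bound $\xi_*$, reveal the $m$ entries of $\mathbf Y$ one at a time. Let $G_l$ be the conditional expectation of $\min\{1,D/r\}$, evaluated at $\mathbf Y$, given the first $l$ entries. For each $l$, the variable $\chi$ is within $\min\{1,D/r\}$ of a function which does not depend on the $l$-th entry. So its $l$-th martingale increment is at most $G_l+G_{l-1}$ in absolute value. Integrating Doob's inequality $\Pr\{\max_lG_l\ge z\}\le\tau/z$ over $z\in[0,1]$ gives

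$$E\xi_*\le2j\,\tau(1+\ln(1/\tau)). \tag{7}$$

Let $\beta=\sqrt\tau$ and $R=\sqrt{2\ln(1/\tau)}$. At every step $|x|,|y|\le R$, so $\beta$ is admissible in Proposition 8 for small $\tau$. Let $\bar\xi_i$ be $\xi_i$ clipped at $\pm\beta I(u_{i-1})$. Let $T$ be the first $i$ with $\bar\xi_i\ne\xi_i$, or $T=\nu$ if there is none.

Apply Proposition 8 (i) to $\bar\xi_i$ and $v_i-v_{i-1}$, and write $A_{2,i}$ for the corresponding $A_2$. Since $\Gamma$ is 1-Lipschitz and $|E_{i-1}\bar\xi_i|\le E_{i-1}|\xi_i-\bar\xi_i|$,

$$E_{i-1}\Gamma(u_i,v_i)\le\Gamma(u_{i-1},v_{i-1})+\tfrac52E_{i-1}|\xi_i-\bar\xi_i|+C_q\beta R^2A_{2,i}^2 .$$

By Proposition 8 (ii), $\sqrt{I(v_i)}\exp(\sum_{l\le i}A_{2,l}^2/50)$ is a supermartingale. Hence $E\exp(\sum_iA_{2,i}^2/50)\le e^{R^2/4}$, and $E\sum_iA_{2,i}^2\le13R^2$. Also $\sum_{i\le T}|\xi_i-\bar\xi_i|\le\xi_*$. It follows that

$$E\,\Gamma(u_T,v_T)\le\Gamma(u_0,v_0)+\tfrac52E\xi_*+C_q\beta R^4. \tag{8}$$

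If no increment is clipped, then $\chi\tilde\psi=u_Tv_T\le\Gamma(u_T,v_T)$. Otherwise $I(u_{T-1})\le\xi_*/\beta$. Concavity of $I$ gives $\min\{u,1-u\}\le2I(u)$, so in this case

$$E_T[\chi\tilde\psi]\le\min\{u_T,v_T\}\le u_Tv_T+\min\{u_T,1-u_T\}\le\Gamma(u_T,v_T)+3\xi_*/\beta .$$

Combining this with (7) and (8) gives

$$E[\chi\tilde\psi]\le\Gamma(E\chi,E\tilde\psi)+C_q\sqrt\tau\ln^2(1/\tau).$$

Replacing $\chi$ by the indicators and $\tilde\psi$ by $\psi$ costs at most $4\tau$. The total error is at most $C_q\tau^{1/3}$. ■

**Proof of Theorem 2.** Let $K$ be the number of the $N$ subsample values which are at most $\theta+r$. Given the data, $K$ is binomial with parameters $N$ and $\hat F(\theta+r)$. We have

$$1\{f_{(l)}>\theta+r\}=1\{K\le l-1\}\le(2l-1-K)_+/l .$$

Let $\Psi(u)$ be the expectation of the right-hand side when $K$ is binomial with parameters $N$ and $u$. It is the Bernstein polynomial of a convex non-increasing sequence with increments of size at most 1. So it is convex, non-increasing and $N$-Lipschitz.

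For $q=1/2$ we have $V_{F(\theta)}\ge V_{1/2}=\Phi(Z)$, which is uniform on $[0,1]$. A binomial variable with a uniform parameter is uniform on $\{0,\dots,N\}$. Hence

$$E\,\Psi(V_{F(\theta)})\le\frac{(2l-1)\,2l}{2l\,(N+1)}=\frac{2l-1}{N+1}.$$

Apply Theorem 3 (i) with $t=\theta$ and $\eta=\delta/(2N)$, and repeat the argument for $-f$. ■

**Proof of Corollary 4.** (i) Let $z$ be the value of $V_p$ at $Z=\Phi^{-1}(\alpha)$. Then $z>\gamma$ and $E(z-V_p)_+=\alpha(z-\gamma)$. Apply Theorem 3 (i) with $\Psi=(z-\cdot)_+$, $t=F^{-1}(p)$ and $\eta=\alpha\gamma/2$. Since $F(t)\ge p$,

$$(z-\gamma/2)\Pr\{\hat F(t+r)\le\gamma/2\}\le\alpha(z-\gamma)+\alpha\gamma/2=\alpha(z-\gamma/2).$$

So with probability at least $1-\alpha$ we have $\hat F(t+r)>\gamma/2$, and then $\hat F^{-1}(\gamma/2)\le t+r$.

(ii) Apply Theorem 3 (ii) with $\Psi(u)=(1-u)^N$, $r=r_m$ and $t=\theta_m-r_m$. The assumptions give $\eta\to0$ and $F(t)\to1/2$. Thus $\limsup\Pr\{f_{(1)}>\theta_m\}\le1/(N+1)$. The same argument applies to $-f$. ■

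**Proof of Proposition 5.** (i) Let $\mu'$ be the Bernoulli law whose parameter $a$ satisfies $(1-a)^n=2\alpha$. Then $a\ge\ln(1/(2\alpha))/(2n)$. Every median of a binomial law is at least its mean minus one (Kaas and Buhrman (1980)). So under $\mu'$ we have $F^{-1}(1/2)\ge B(\frac q2\ln\frac1{2\alpha}-1)$. The sample is identically zero with probability $2\alpha$ under $\mu'$. On this sample $\hat\theta$ can therefore fall below that median with probability at most $1/2$.

(ii) Let $\mu'$ have mass $1-a$ at $0$ and mass $a$ at $z>0$, where $(1-a)^m<1/2$. The median of $f$ is $z$, so

$$\alpha\ge(1-a)^n\Pr\{\hat\theta(0,\dots,0)<z\}.$$

Letting $z\to\infty$ and then $(1-a)^m\to1/2$ gives $\alpha\ge2^{-n/m}$. ■

**Proof of Theorem 7.** We use the blocks from the proof of Theorem 3. Put $b=jsB$ and $a=(1-q-5b)/q\in(0,1]$. Then $(a+1)q\,e^{(a+4)b}\le(1-5b)e^{5b}\le1$. We claim that every $b$-stable function $h$ of the blocks $Y_i$ satisfies

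$$E\big(E[e^h\mid\mathbf S]\big)^{-a}\le e^{-aEh}. \tag{9}$$

For one block, let $U=e^h/Ee^h$ and $\bar U=E[U\mid S_1]$. Both have mean 1 and values in $[e^{-b},e^b]$, and $\operatorname{Var}\bar U\le q\operatorname{Var}U$. Taylor's formula at 1 gives

$$E\bar U^{-a}\le1+\frac{a(a+1)}2e^{(a+2)b}q\operatorname{Var}U\le1+\frac a2e^{-2b}\operatorname{Var}U\le1-aE\ln U\le e^{-aE\ln U}.$$

This is (9) for $\nu=1$.

For the induction step, let $\mathbf S'=(S_2,\dots,S_\nu)$ and $h_1(y_1,\mathbf S')=\ln E[e^{h(y_1,Y_2,\dots,Y_\nu)}\mid\mathbf S']$. This function is $b$-stable in $y_1$. By the case of one block, the left-hand side of (9) is at most

$$E_{\mathbf S'}\exp(-aE_{Y_1}h_1)\le\exp\big(E_{Y_1}\ln E_{\mathbf S'}e^{-ah_1}\big)\le e^{-aEh}.$$

The first inequality is convexity of $G\mapsto\ln Ee^G$, and the second is the induction hypothesis.

Now take $h=sf$. Averaging over reorderings and using convexity of $u\mapsto u^{-a}$, we get $E(\int e^{st}d\hat F(t))^{-a}\le e^{-asEf}$. Markov's inequality finishes the proof. ■

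## Appendix A. Differentiation of the Gaussian Copula

Let $w=(y-\rho x)/\bar\rho$, and let $\varphi_2=\varphi(x)\varphi(w)/\bar\rho$ be the joint density of $(Z_1,Z_2)$ at $(x,y)$. Direct differentiation gives

$$\Gamma_u=\Phi(w),\qquad\Gamma_v=\Phi\Big(\frac{x-\rho y}{\bar\rho}\Big),$$

$$\Gamma_{uu}=-\frac{\rho\varphi_2}{I(u)^2},\qquad\Gamma_{uv}=\frac{\varphi_2}{I(u)I(v)},\qquad\Gamma_{vv}=-\frac{\rho\varphi_2}{I(v)^2}, \tag{10}$$

$$I'=-x,\qquad I''=-\frac1I,\qquad(\sqrt I)''=-\frac{2+x^2}{4I^{3/2}}. \tag{11}$$

These formulas show the monotonicity, concavity and Lipschitz properties used in Section 2. Concavity in $u$, with $\Gamma(0,v)=0$ and $\Gamma(1,v)=v$, gives $\Gamma(u,v)\ge uv$. The Mills ratio bound $\varphi(w)\le(1+|w|)\Phi(w)$ and the inequality $1+|w|\le\omega/\bar\rho$ imply

$$\varphi_2\le\omega\,I(u)\,\Gamma_u/\bar\rho^2. \tag{12}$$

We also need to convert between the two scales. For $|d|\le1/(4(1+|x|))$ the ratio $\varphi(x+d)/\varphi(x)$ lies in $[1/2,2]$. For such $d$, and for $|a|\le1/(8(1+|x|))$, it follows that $u+aI(u)\in(0,1)$ and

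$$|\Phi(x+d)-u|\le2|d|\,I(u),\qquad|\Phi^{-1}(u+aI(u))-x|\le2|a|. \tag{13}$$

The same holds for $v$ and $y$.

**Proof of Proposition 8.** We take $c_0\le1/32$, so that $\beta\le4\beta/\rho\le1/(8\omega)$ and (13) is available. Let $a_1=\xi/I(u)$, and let $a_2$ be $\zeta/I(v)$ clipped at $\pm4\beta/\rho$. Then $\operatorname{Var}a_1=A_1^2$ and $Ea_2^2=A_2^2$.

(i) Consider the remainder

$$P(\xi,\zeta)=\Gamma(u+\xi,v+\zeta)-\Gamma(u,v)-\Gamma_u(u,v)\,\xi-\Gamma_v(u,v)\,\zeta .$$

For fixed $\xi$ it is concave in $\zeta$. By the formula for $\Gamma_v$, it is maximal where

$$\Phi^{-1}(v+\zeta)-y=\big(\Phi^{-1}(u+\xi)-x\big)/\rho .$$

By (13) the right-hand side is at most $2\beta/\rho$ in absolute value, and so the maximizer satisfies $|\zeta|\le4\beta I(v)/\rho$. Clipping thus moves $\zeta$ towards the maximizer without passing it. Consequently

$$P(\xi,\zeta)\le P\big(a_1I(u),a_2I(v)\big).$$

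This step is the reason why $\psi$ needs no stability in Theorem 6.

Put $\varepsilon=\omega\beta/(\rho\bar\rho^2)\le c_0\rho$. Along the segment from $(u,v)$ to $(u+a_1I(u),v+a_2I(v))$, both $x$ and $y$ move by at most $8\beta/\rho$. Hence $\ln\varphi_2$, $\ln I(u)$ and $\ln I(v)$ change by $O(\varepsilon)$. Taylor's formula and (10) give, with an absolute constant $C_1$,

$$P(\xi,\zeta)\le\varphi_2\Big(a_1a_2-\Big(\frac\rho2-C_1\varepsilon\Big)(a_1^2+a_2^2)\Big).$$

Choose $c_0\le1/(4C_1)$, so that $C_1\varepsilon\le\rho/4$. We have $Ea_1^2\ge A_1^2$, and the correlation assumption gives $Ea_1a_2\le\rho A_1A_2+4\beta|Ea_1|/\rho$. Therefore

$$EP\le\varphi_2\Big(-\frac\rho2(A_1-A_2)^2+C_1\varepsilon(A_1^2+A_2^2)+\frac{4\beta}\rho|Ea_1|\Big).$$

Now $A_1^2+A_2^2\le3\min\{A_1,A_2\}^2+2(A_1-A_2)^2$, and the last term is absorbed by the negative square. Using (12),

$$EP\le\Gamma_u\Big(\frac{3C_1\beta I(u)}{\rho\bar\rho^4}\,\omega^2\min\{A_1,A_2\}^2+4\varepsilon|E\xi|\Big).$$

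Since $4\varepsilon\le1/2$ and $E\zeta=0$, this proves (i) with $C_0=3C_1$.

(ii) The function $\zeta\mapsto\sqrt{I(v+\zeta)}-\sqrt{I(v)}-(\sqrt I)'(v)\zeta$ is concave and maximal at $0$, so clipping $\zeta$ can only increase it. Let $\tilde v$ lie between $v$ and $v+a_2I(v)$, and put $\tilde y=\Phi^{-1}(\tilde v)$. By (13), $|\tilde y-y|\le1/(4\omega)$, so $I(\tilde v)\le2I(v)$ and $2+\tilde y^2\ge(1+y^2)/2$. By (11) and Taylor's formula, the function is at most

$$-\frac12\cdot\frac{(1+y^2)/2}{4\,(2I(v))^{3/2}}\,a_2^2I(v)^2\le-\frac{1+y^2}{50}\,a_2^2\sqrt{I(v)} .$$

Take expectations and use $1-z\le e^{-z}$. The argument for a centered $\xi$ is the same and needs no clipping. ■

## Appendix B. Table of Notation

| Symbol | Meaning | Section |
|---|---|---|
| $m,\ n$ | number of arguments of $f$, number of observations | 1 |
| $q=j/k$ | the ratio $m/n$ in lowest terms | 1 |
| $F,\ \hat F$ | sampling and subsampling distribution functions | 1 |
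| $f_{(1)},\dots,f_{(N)}$ | ordered subsample values | 1 |
| $B$ | bound on the effect of one replacement | 1 |
| $D$ | largest leave-one-out change | 1 |
| $Z,\ \Phi,\ \varphi$ | standard normal variable, distribution function, density | 1 |
| $V_p$ | Gaussian comparison variable for $\hat F$ | 1 |
| $\Gamma$ | Gaussian copula with correlation $\rho$ | 1 |
| $\bar\rho,\ I$ | $\sqrt{1-\rho^2}$ and $\varphi\circ\Phi^{-1}$ | 2 |
| $x,\ y,\ \omega$ | $\Phi^{-1}(u)$, $\Phi^{-1}(v)$ and $1+\lvert x\rvert+\lvert y\rvert$ | 2 |
| $E_i$ | expectation given the first $i$ pairs | 2 |
| $M_i(s),\ s_i$ | smoothed conditional probability, moving threshold | 2 |
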